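\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Support Recovery of Periodic Mixtures\\ from Fewer Samples than One Period}
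\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixture of $m$ periodic signals with periods at most $P$ is sparse in a nested periodic dictionary (NPD), and its support reveals the hidden periods. Existing recovery guarantees require at least one sample per atom in the support, which can be nearly $mP$ samples. For every fixed $m$, we determine how many samples are needed when the sampling instants can be chosen, and find that the answer is sublinear in $P$. In the noise-free setting, $2^m$ coprime samplers identify the hidden periods of almost every mixture from $O(P^{1-2^{-m}})$ samples in a window of length $O(P)$, and this order is optimal. In the noisy setting, we consider arbitrary waveforms of moderate crest factor whose powers differ by a factor of at most $\Gamma$, sampled in $r$ adaptive rounds. We prove that, up to logarithmic factors,
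\[
\min\big\{\Gamma^{1/r}P^{1/2},\;P^{1-2^{-\lceil m/r\rceil}}\big\}
\]
samples are necessary and sufficient. The upper bound is attained by a polynomial-time greedy algorithm. The lower bound holds for all sampling patterns and all estimators, even without noise.
\end{abstract}

\begin{IEEEkeywords}
Nested periodic dictionary, Hidden periods, Ramanujan subspaces, Coprime sampling, Adaptive sampling, Sample complexity
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{R}{ecordings} in biomedicine, astronomy and communications often contain several repeating sources at once, and the first question about them is which periods are present. The standard model is the periodic mixture
\begin{equation}\label{eq:mixture}
y(n)=y_1(n)+\cdots+y_m(n),\qquad y_i(n+p_i)=y_i(n)\quad\forall n\in\mathbb{Z},
\end{equation}
in which both the waveforms $y_i$ and the hidden periods $p_i\le P$ are unknown.

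Tenneti and Vaidyanathan \cite{TV15} turned this question into a support recovery problem by introducing nested periodic dictionaries (NPDs). In an NPD, the mixture occupies a set of $k\le p_1+\cdots+p_m$ atoms from which its periods can be read. Saidi and Atia \cite{SA21} adapted the exact recovery condition of \cite{Tropp04} to these dictionaries. They obtained coherence conditions under which basis pursuit and orthogonal matching pursuit (OMP) find the support from consecutive samples, and extended the conditions for OMP to noisy data. Robustness of an $\ell_1$-penalized estimator was studied in \cite{CW20}.

Behind this line of work is the question of how much data is really needed. For consecutive noise-free samples and worst-case waveforms, it was answered in \cite{TV18}. For non-contiguous samples, the case of one periodic signal with two candidate periods was solved in \cite{TV17,TV18b}, and longer candidate lists were left open. Methods that recover the coefficient vector, including those of \cite{SA21} and sparse Fourier transforms \cite{HIKP12,CL26}, need at least $k$ samples, and $k$ can be as large as $(m-o(1))P$. The periods themselves, however, amount to only $m\log_2P$ bits.

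For a single period, results in property testing show that the square root of the period bound is the relevant scale \cite{LN11,EMS10,CFMW10}. The reason is that $\sqrt P$ samples can contain a pair at every lag up to $P$, which is also the principle of coprime sampling \cite{VP11}. Mixtures pose a different problem. Two samples one period apart are no longer equal, and a strong source can mask the correlations of a weak one. To our knowledge, the number of freely placed samples needed to find the periods of a mixture was not known for any $m\ge2$. We determine it for every fixed $m$. Our contributions are as follows.
\begin{itemize}
\item We show that $\Theta(P^{1-2^{-m}})$ noise-free samples from a window of length $\Theta(P)$ are necessary and sufficient to identify the hidden periods of almost every mixture (Theorem~\ref{thm:free}).
\item We give a greedy algorithm that finds the exact hidden periods in noise, for every mixture of bounded crest factor, from a sublinear number of samples. The periods may share divisors and the powers may be arbitrarily unequal (Theorem~\ref{thm:upper}).
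\item We prove a matching lower bound for all randomized adaptive schemes (Theorem~\ref{thm:lower}). This gives the tradeoff between samples, dynamic range and rounds of adaptivity up to logarithmic factors (Corollary~\ref{cor:law}).
\end{itemize}

\subsection{Notation and paper organization}
Vectors and matrices are set in bold. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the usual vector norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The principal submatrix of $\bS$ indexed by $A$ is $\bS_A$. For real periodic sequences, $\langle f,g\rangle$ is the mean of $fg$ over a common period, $\|f\|^2=\langle f,f\rangle$, and $\|f\|_\infty=\max_n|f(n)|$. Intervals of time consist of integers, and logarithms are natural unless a base is shown. Throughout, $m$ is fixed and $P$ is sufficiently large in terms of $m$. The letters $C,c$ denote positive constants that depend only on $m$ and may change from line to line.

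Section~\ref{sec:background} reviews the background. Section~\ref{sec:main} contains the theorems and the algorithm, and Section~\ref{sec:numerical} evaluates the bounds in some examples. Section~\ref{sec:discussion} concludes. The proofs are in the appendices.

\section{Background and preliminaries}\label{sec:background}

\subsection{Ramanujan subspaces}
Let $\cV_q$ be the space of real sequences with $f(n+q)=f(n)$. For a periodic sequence $f$, let $\sP_qf(n)$ be the mean of $f(n+lq)$ over $l\in\mathbb{Z}$. Then $\sP_q$ is the orthogonal projection onto $\cV_q$. It keeps the frequencies whose reduced denominator divides $q$, and it does not increase $\|\cdot\|_\infty$. Let $\Pi_q$ keep the frequencies whose reduced denominator equals $q$. Its range is the Ramanujan subspace of period $q$ \cite{V14}. All these projections commute, and
\begin{equation}\label{eq:proj}
\sP_p\sP_q=\sP_{\gcd(p,q)},\qquad
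\Pi_q\sP_p=\begin{cases}\Pi_q,& q\mid p,\\ 0,&q\nmid p.\end{cases}
\end{equation}
The hidden periods of $y$ are the maximal elements, under divisibility, of $\{q:\Pi_qy\ne0\}$.

\subsection{Period estimation and NPD supports}
As in \cite{SA21}, let $\mathbb{Q}(m)$ be the family of $m$-element sets $\cT\subseteq\{1,\dots,P\}$ in which no element divides another. An NPD has $\phi(q)$ atoms of period $q$ for each $q\le P$, where $\phi$ is Euler's function. The atoms whose periods divide an element of $\cT$ form the support set $S_\cT$. They span
\[
\cV_\cT=\sum_{p\in\cT}\cV_p
\]
(or its complexification), which has dimension $k=|S_\cT|$ \cite{TV15}. The sets $\cT$ and $S_\cT$ determine each other, and by support recovery we mean finding them. For almost every $y\in\cV_\cT$, the set $S_\cT$ is exactly the set of nonzero coefficients. Our results therefore apply equally to every NPD.

\subsection{Coprime sampling and related techniques}
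Write $\Delta_hf(n)=f(n)-f(n+h)$. It is classical that $\Delta_{p_1}\cdots\Delta_{p_m}$ annihilates \eqref{eq:mixture}; see, e.g., \cite{LR89}. One output of this filter uses the $2^m$ samples at the vertices of a cube with sides $p_1,\dots,p_m$. Alon, Bukh and Sudakov \cite{ABS09} showed that a cyclic group of order $P$ has a subset of size $O(P^{1-1/J})$ containing a translate of every $J$-point set. The sampling set in Theorem~\ref{thm:free}(a) is such a set with $J=2^m$, realized by extending the two coprime samplers of \cite{VP11} to $2^m$ samplers. Four-term relations also lead to the exponent $3/4$ in cryptanalysis \cite{LNS18}.

Our lower bounds must exclude every way of using the samples, and not only cubes. They draw the periods as random primes, as was done for one period in \cite{LN11,CFMW10}. They use a peeling procedure similar to erasure decoding \cite{LMSS01}, and the repeated squaring in its analysis is the count behind Szemer\'edi's cube lemma \cite{Sz69}, used in the opposite direction. The scores in our algorithm are collision statistics in the spirit of \cite{GR00}. None of these works is needed to follow the proofs, which use only the prime number theorem and elementary probability.

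\section{Problem Setup and Main Results}\label{sec:main}
We separate the number of samples from the length of the record in which they lie.

\begin{definition}[Sampling scheme]\label{def:scheme}
An $r$-round scheme with budget $s$ and span $L$ reads the signal on disjoint sets $A_1,\dots,A_r\subseteq[0,L)$ of total size at most $s$, and then outputs an element of $\mathbb{Q}(m)$. The set $A_t$ may depend measurably on the values read in earlier rounds. The scheme may be randomized. For $r=1$ it is called nonadaptive.
\end{definition}

Some restriction on the waveforms is unavoidable. A set of fewer than $P-1$ instants misses a residue class modulo $P$ and one modulo $P-1$, so it cannot tell apart the impulse trains on these two classes. In the noise-free case we exclude a set of waveforms of measure zero. In the noisy case we bound the crest factor instead.

\subsection{Support recovery in the noise-free case}
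We call a deterministic scheme \emph{almost surely exact} if, for every $\cT\in\mathbb{Q}(m)$, it outputs $\cT$ for Lebesgue-almost every $y\in\cV_\cT$.

\begin{definition}[Coprime sampling set]\label{def:coprime}
For $1\le j\le m$, the moduli of order $j$ are the $2^j$ smallest primes exceeding $P^{2^{-j}}$. By the prime number theorem, their product $M$ lies in $[P,2P]$. Index the moduli of order $m$ as $M_\eps$, $\eps\in\{0,1\}^m$, and put
\[
A^\star=\{0\le n<(m+2)P:\ M_\eps\mid n\text{ for some }\eps\}.
\]
\end{definition}

\begin{example}
To see the role of the moduli, take $m=2$ and use $2,3,5,7$ for illustration. The instants $204,213,215,224$ are multiples of $2,3,5,7$, respectively. Every mixture with periods $9$ and $11$ satisfies $y(204)-y(213)-y(215)+y(224)=0$. The Chinese remainder theorem supplies such a test for every pair of candidate periods.
\end{example}

\begin{theorem}[Noise-free sample complexity]\label{thm:free}
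\leavevmode
\begin{enumerate}
\item[(a)] There is an almost surely exact nonadaptive scheme that reads only $A^\star$ and uses $O(P^m)$ arithmetic operations. Its budget is
\[
|A^\star|\le 2^m\big((m+2)P^{1-2^{-m}}+1\big).
\]
\item[(b)] Every almost surely exact scheme with span $L\ge P$, and any number of rounds, has budget
\begin{equation}\label{eq:freelower}
s\ge\left(\frac{P}{8m\min\{L/P,\ \log L\}}\right)^{1-2^{-m}}.
\end{equation}
\end{enumerate}
\end{theorem}

For $(m+2)P\le L=O(P)$, the two bounds agree up to a constant. Any polynomial span saves at most a logarithmic factor. Since $|A^\star|=o(P)$, the periods are identified even though, for periods of order $P$, most phases of every component are never observed.

\subsection{Support recovery in the presence of noise}
We now observe
\begin{equation}\label{eq:noise}
\tilde y(n)=y(n)+w(n),
\end{equation}
where the $w(n)$ are independent, have mean zero, and have variance at most $\sigma^2$. The waveforms are deterministic, and a small probability of error is allowed.

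\begin{definition}[Dynamic range and crest factor]\label{def:class}
For $1\le\Gamma\le\infty$ and $\kappa\ge1$, let $\cM(\Gamma,\kappa)$ consist of the mixtures \eqref{eq:mixture} with $\cT=\{p_1,\dots,p_m\}\in\mathbb{Q}(m)$ for which the powers $E_i=\|\Pi_{p_i}y_i\|^2$ satisfy
\[
1\le E_i\le\Gamma,\qquad \|y_i\|_\infty^2\le\kappa E_i,\qquad i=1,\dots,m.
\]
\end{definition}

By \eqref{eq:proj}, the hidden periods of such a mixture are exactly $\cT$. The lower bound on $E_i$ concerns a whole Ramanujan subspace, so individual NPD coefficients may be arbitrarily small. For $1\le r\le m$, define
\begin{equation}\label{eq:psi}
\Psi=\min\big\{\Gamma^{1/r}P^{1/2},\;P^{1-2^{-\lceil m/r\rceil}}\big\},\qquad F=\kappa^2(\kappa+\sigma^2).
\end{equation}

\begin{theorem}[Achievability]\label{thm:upper}
Let $0<\delta<1/2$. The $r$-round scheme of Section~\ref{sec:algorithm} outputs $\cT$ with probability at least $1-\delta$, for every $y\in\cM(\Gamma,\kappa)$ and all noise as in \eqref{eq:noise}. Its budget is
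\[
s=CF\,\Psi\log(P/\delta).
\]
It uses $O(Ps)$ arithmetic operations and has span at most $CF^{3/2}P^{11/4}\log(P/\delta)$.
\end{theorem}

\begin{theorem}[Converse]\label{thm:lower}
Let $\Gamma\ge4$, $\kappa\ge8\log P$ and $L\ge P$. Suppose that an $r$-round scheme with span $L$, given noise-free samples, outputs $\cT$ with probability at least $1/2$ for every $y\in\cM(\Gamma,\kappa)$. Then its budget satisfies
\[
s\ge c\,\Psi/\log L.
\]
\end{theorem}

A scheme can add noise to its own samples, so the converse also holds under \eqref{eq:noise}. Combining the two theorems gives the main result.

\begin{corollary}[Samples, rounds and dynamic range]\label{cor:law}
Let $4\le\Gamma\le\infty$ and $P^3\le L\le P^{O(1)}$. Suppose that $\kappa\ge8\log P$ and that $\kappa$ and $\sigma$ are at most $(\log P)^{O(1)}$. Then the least budget of an $r$-round scheme with span $L$ that recovers the hidden periods of every $y\in\cM(\Gamma,\kappa)$ with probability $2/3$ is
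\[
\min\big\{\Gamma^{1/r}P^{1/2},\;P^{1-2^{-\lceil m/r\rceil}}\big\}
\]
up to a factor $(\log P)^{O(1)}$.
\end{corollary}

The two terms correspond to two ways of handling strong components. One can average them out, gaining a factor $\Gamma^{1/r}$ of dynamic range in each round. Or one can sample so that they can be cancelled exactly, whatever their periods turn out to be, and find $\lceil m/r\rceil$ periods in each round. The converse shows that no other strategy does substantially better than the cheaper of these two.

\subsection{The sampling scheme}\label{sec:algorithm}
The scheme resembles a block version of OMP. Comb filters take the place of the least-squares projection, which cannot be computed from so few samples.

If the second term attains the minimum in \eqref{eq:psi}, set $(j,\beta)=(\lceil m/r\rceil,1)$. Otherwise set $(j,\beta)=(1,\Gamma^{1/r})$. In both cases,
\begin{equation}\label{eq:jbeta}
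\beta P^{1-2^{-j}}=\Psi,\qquad 1\le\beta\le P^{1/2}.
\end{equation}
Let $\omega=2m^2\kappa$, $R=\lceil C_1F\beta\rceil$ and $T=\lceil P^2\sqrt R\rceil$, with $C_1=C_1(m)$ large. Index the moduli of order $j$ as $M_{\tau,\eps}$, where $\tau\in\{0,1\}$ and $\eps\in\{0,1\}^{j-1}$. Put $M_\tau=\prod_\eps M_{\tau,\eps}$, so that $M=M_0M_1$.

\subsubsection{Probes}
Suppose that $q_1,\dots,q_a$, with $a<m$, were found in earlier rounds. A probe of type $\tau$ has its own time slot $[t_0,t_0+4mT)$. It draws independent uniform offsets $X_0,\dots,X_{a+j-1}\in[0,T)$ and sets
\begin{equation}\label{eq:h}
h_i=q_i\lceil X_i/q_i\rceil
\end{equation}
for $1\le i\le a$. It reads $\tilde y$ at all the instants
\begin{equation}\label{eq:probe}
t_0+X_0+\sum_{i=1}^a\eps'_ih_i+\sum_{i=1}^{j-1}\eps_iX_{a+i}+u,
\end{equation}
where $\eps'\in\{0,1\}^a$, $\eps\in\{0,1\}^{j-1}$, and $u$ is a multiple of $M_{\tau,\eps}$ in $[0,(j+1)P)$. A batch consists of $R$ probes of each type. A round consists of $\lceil C_2\log(P/\delta)\rceil$ batches, with $C_2=C_2(m)$ large. The slots are disjoint and follow one another in time.

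\subsubsection{Cancellation}
After the samples are taken, the list may be extended to any $Q=(q_1,\dots,q_{a+l})$ with $0\le l\le j-1$. For each probe, define $h_i$ by \eqref{eq:h} for the new periods too. Put $c_i=h_{a+i}-X_{a+i}\in[0,P)$ for $i\le l$, and $c_i=0$ for $l<i\le j-1$. By the Chinese remainder theorem,
\begin{equation}\label{eq:base}
B=\Big\{0\le b<M:\ M_{\tau,\eps}\ \Big|\ b+\sum_i\eps_ic_i\ \text{ for all }\eps\Big\}
\end{equation}
is a residue class modulo $M_\tau$ within $[0,M)$. It has $M_{1-\tau}$ elements and does not depend on $X_0$. For $b\in B$, put $n_b=t_0+X_0+b$. Taking $u=b+\sum_i\eps_ic_i$ in \eqref{eq:probe} shows that
\begin{equation}\label{eq:g}
g_b=(\Delta_{h_1}\cdots\Delta_{h_{a+l}}\tilde y)(n_b)
\end{equation}
involves only samples that the probe has already read.

\subsubsection{Scores}
For $q\le P$ and a set $\Lambda$ of at most $m$ primes dividing $q$, define the truncated Ramanujan projection
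\begin{equation}\label{eq:trunc}
\Pi_{q,\Lambda}=\sP_q\prod_{\ell\in\Lambda}(I-\sP_{q/\ell}).
\end{equation}
It is an orthogonal projection, and a signed sum of at most $2^m$ projections $\sP_d$ with $d\mid q$. Each probe is folded into the sequence
\begin{equation}\label{eq:fold}
f(n)=\frac q{|B|}\sum_{b\in B}g_b\,\mathbf{1}[n\equiv n_b \bmod q]\in\cV_q.
\end{equation}
Let $\bar f_\tau$ be the average of $f$ over the type-$\tau$ probes of a batch, and put
\[
Z_{q,\Lambda}=\langle\Pi_{q,\Lambda}\bar f_0,\bar f_1\rangle.
\]
Let $\hat e_{q,\Lambda}$ be the median of $Z_{q,\Lambda}$ over the batches. The score of $q$ is $\hat e_q=\min_\Lambda\hat e_{q,\Lambda}$.

\subsubsection{Selection}
Put $\gamma=\max_q\hat e_q/(24\omega^2\beta)$. Accept $q$ if
\begin{equation}\label{eq:accept}
\hat e_q\ge5\omega\gamma\quad\text{and}\quad\hat e_{q'}\le\gamma\ \text{ for every proper multiple }q'\le P\text{ of }q.
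\end{equation}
Each round repeats cancellation, scoring and selection $j$ times on the same samples. If $j>1$, each step appends one accepted period to $Q$. If $j=1$, the step appends all of them. The scheme stops when $Q$ has $m$ elements, and gives an arbitrary output if it fails to produce an element of $\mathbb{Q}(m)$ in this way.

\section{Numerical Results}\label{sec:numerical}
The numbers below are evaluations of the bounds. No simulations are involved.

In the noise-free case, take $m=2$ and $P=10^8$. The moduli are $101,103,107,109$, and $A^\star$ has fewer than $1.53\times10^7$ points. A mixture of two prime periods close to $P$ has sparsity close to $2\times10^8$, so its support is recovered from about one sample per thirteen nonzero coefficients.

Table~\ref{tab:exp} lists the exponent of $P$ in $\Psi$ for unrestricted dynamic range. Every scheme with fewer than $m$ rounds has exponent at least $3/4$, whereas $m$ rounds achieve $1/2$.

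\begin{table}[h]
\centering
\caption{Optimal exponent of $P$ when $\Gamma=\infty$.}\label{tab:exp}
\begin{tabular}{c|ccccc}
 & $r=1$ & $r=2$ & $r=3$ & $r=4$ & $r=5$\\ \hline
$m=2$ & $3/4$ & $1/2$ & & &\\
$m=3$ & $7/8$ & $3/4$ & $1/2$ & &\\
$m=4$ & $15/16$ & $3/4$ & $3/4$ & $1/2$ &\\
$m=5$ & $31/32$ & $7/8$ & $3/4$ & $3/4$ & $1/2$
\end{tabular}
\end{table}

A moderate imbalance already reaches these exponents. For $m=2$, $r=1$ and $P=10^8$, the value of $\Psi$ rises from $10^4$ for equal powers to its maximum $10^6$ at a dynamic range of $20$~dB. A second round brings it back to $10^4$.

\section{Discussion and Conclusion}\label{sec:discussion}
Guarantees based on sparse recovery pay for the waveforms of a mixture even when only its periods are wanted. We have shown that the periods alone are polynomially cheaper, and we have determined the exponent. It depends on the dynamic range and on the number of rounds, neither of which appears in coherence conditions.

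The results are asymptotic for fixed $m$. The constants in Theorem~\ref{thm:upper} are large and grow exponentially with $m$. We have not determined the optimal logarithmic factors or the optimal dependence on $\kappa$ and $\sigma$. The condition $\kappa\ge8\log P$ in Theorem~\ref{thm:lower} comes from the use of Gaussian waveforms in its proof.

The noisy scheme also spreads its samples over a long record, and this is partly unavoidable. The signals $\sqrt2\cos(2\pi n/P)$ and $\sqrt2\cos(2\pi n/(P-1))$ differ by $O(L/P^2)$ on $[0,L)$. In Gaussian noise, $s$ samples then give a Kullback--Leibler divergence of $O(sL^2/(\sigma^2P^4))$, so $s\le P$ forces $L\ge c\sigma P^{3/2}$. The shortest span compatible with the optimal budget remains open.

\appendices

\section{Peeling a sampling set}\label{app:peel}
Both lower bounds use the following procedure. Given a finite set $A$ and periods $p_1,\dots,p_a$, with $0\le a\le m$, put $B_0=A$ and
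\[
B_i=\{n\in B_{i-1}:\ n\equiv n'\bmod p_i\text{ for some }n'\in B_{i-1}\setminus\{n\}\}.
\]
We call $B_a$ the \emph{core} of $A$. Our first lemma shows that random periods leave a small core.

\begin{lemma}\label{lem:core}
Let $A\subseteq[0,L)$ have at most $s$ elements. Let $p_1,\dots,p_a$ be independent, with $\Pr(p_i\mid d)\le\theta$ for all $0<d<L$. For $0<\delta<1$, put $\theta'=m\theta/\delta$. Then, with probability at least $1-\delta$,
\[
\theta'|B_a|\le(\theta's)^{2^a}.
\]
\end{lemma}
\begin{proof}
The set $B_{i-1}$ is independent of $p_i$, and $|B_i|$ is at most the number of ordered pairs of distinct elements of $B_{i-1}$ that are congruent modulo $p_i$. Hence $\E[|B_i|\mid B_{i-1}]\le\theta|B_{i-1}|^2$. By Markov's inequality, $\theta'|B_i|\le(\theta'|B_{i-1}|)^2$ except with probability $\delta/m$. Iterating gives the claim.
\end{proof}

We use two distributions for the periods. An integer $0<d<L$ has at most $2L/P$ divisors exceeding $P/2$, and at most $\log L/\log(P/2)$ prime divisors exceeding $P/2$. The interval $(P/2,P]$ contains at least $P/2$ integers and at least $P/(3\log P)$ primes. We may therefore take
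\begin{equation}\label{eq:theta}
\theta=\begin{cases}4L/P^2&\text{for a uniform integer in }(P/2,P],\\ 4(\log L)/P&\text{for a uniform prime in }(P/2,P].\end{cases}
\end{equation}
In both cases, $m$ independent draws are distinct with probability $1-o(1)$, and then form an element of $\mathbb{Q}(m)$.

Let $\bPhi$ be the matrix that maps a collection of waveforms $\bal=(\alpha_{i,x})$, with $1\le i\le a$ and $x\in\mathbb{Z}/p_i\mathbb{Z}$, to the samples of their sum:
\[
(\bPhi\bal)_n=\sum_{i=1}^a\alpha_{i,\,n\bmod p_i},\qquad n\in A.
\]
The next lemma shows that these waveforms can imitate arbitrary data outside the core at a bounded average cost.

\begin{lemma}\label{lem:mask}
If $B_a=\emptyset$, then $\bPhi$ is onto $\mathbb{R}^A$. In general, for all $v,v'>0$ there is a diagonal matrix $\bW$ with
\[
(v\bPhi\bPhi^T+v'\bI)^{-1}\preceq\bW,\qquad \tr\bW\le\frac{4^a|A|}{v}+\frac{|B_a|}{v'}.
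\]
\end{lemma}
\begin{proof}
Say that $n$ has level $i$ if $n\in B_{i-1}\setminus B_i$. For such $n$, let $\mathbf{u}_n$ be the unit vector at the coordinate $(i,n\bmod p_i)$, and let $N(n)$ be the set of other elements of $A$ congruent to $n$ modulo $p_i$. Since $n\notin B_i$, no element of $N(n)$ lies in $B_{i-1}$. Thus all of them have level less than $i$, and the vectors $\mathbf{u}_n$ are distinct. Define recursively
\[
\bal_n=\mathbf{u}_n-\sum_{n'\in N(n)}\bal_{n'},\qquad n\in A\setminus B_a.
\]
Since $\bPhi\mathbf{u}_n$ is the indicator of $\{n\}\cup N(n)$, induction on the level shows that $\bPhi\bal_n$ is the indicator of $\{n\}$. This proves the first claim.

Write $\bal_n=\sum_{n'}x_{n'n}\mathbf{u}_{n'}$. Then $x_{n'n}$ is a signed count of chains $n'=n_0,n_1,\dots,n_l=n$ with $n_{t-1}\in N(n_t)$. Levels increase strictly along a chain. Two points of level $i$ are incongruent modulo $p_i$, so $n_t$ is determined by $n_{t-1}$ and the level of $n_t$. Hence at most $2^a$ chains start at $n'$, and
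\begin{equation}\label{eq:chains}
\sum_n|x_{n'n}|\le2^a\quad\text{for every }n',\qquad\sum_n\|\bal_n\|_1\le2^a|A|.
\end{equation}

For $\mathbf{z}\in\mathbb{R}^A$, the formula for the minimum-norm solution of a linear system gives
\[
\mathbf{z}^T(v\bPhi\bPhi^T+v'\bI)^{-1}\mathbf{z}
=\min_{\bal}\left(\frac{\|\bal\|_2^2}{v}+\frac{\|\mathbf{z}-\bPhi\bal\|_2^2}{v'}\right).
\]
Take $\bal=\sum_{n\notin B_a}z_n\bal_n$. Then $\mathbf{z}-\bPhi\bal$ equals $\mathbf{z}$ on $B_a$ and vanishes elsewhere. By Cauchy--Schwarz and \eqref{eq:chains},
\[
\|\bal\|_2^2=\sum_{n'}\Big(\sum_nx_{n'n}z_n\Big)^2\le2^a\sum_{n\notin B_a}\|\bal_n\|_1z_n^2.
\]
So we may take the diagonal entries $W_n=2^a\|\bal_n\|_1/v$ for $n\notin B_a$ and $W_n=1/v'$ for $n\in B_a$. The trace bound follows from \eqref{eq:chains}.
\end{proof}

\section{Proof of Theorem \ref{thm:free}}\label{app:free}
\emph{Part (a).} The bound on $|A^\star|$ follows from $M_\eps>P^{2^{-m}}$. Let $Q=\{q_1,\dots,q_m\}\in\mathbb{Q}(m)$. By the Chinese remainder theorem, there is $n_Q\in[0,M)$ such that $M_\eps$ divides $n_Q+\sum_i\eps_iq_i$ for every $\eps$. All these instants lie in $A^\star$, so the scheme can compute
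\[
\lambda_Q(y)=(\Delta_{q_1}\cdots\Delta_{q_m}y)(n_Q).
\]
Write $\cT\sqsubseteq Q$ if every element of $\cT$ divides an element of $Q$. This is a partial order on $\mathbb{Q}(m)$, because no element of one of these sets divides another element of the same set.

If $\cT\sqsubseteq Q$, then $\lambda_Q$ vanishes on $\cV_\cT$. Otherwise some $p\in\cT$ divides no $q_i$. For a primitive $p$-th root of unity $\zeta$, the value of $\lambda_Q$ on the sequence $\zeta^n$ is $\zeta^{n_Q}\prod_i(1-\zeta^{q_i})\ne0$. Taking real and imaginary parts shows that $\lambda_Q$ is a nonzero functional on $\cV_\cT$. Thus, for $y\in\cV_\cT$ outside finitely many hyperplanes,
\[
\{Q:\lambda_Q(y)=0\}=\{Q:\cT\sqsubseteq Q\}.
\]
The least element of this family is $\cT$, and one pass through $\mathbb{Q}(m)$ finds it.

\emph{Part (b).} Run the scheme on a standard Gaussian vector in $\mathbb{R}^L$. With positive probability, the set it reads equals some fixed $A$ with $|A|\le s$. Whether the scheme reads exactly $A$ depends only on the values on $A$. Hence the set $\Omega\subseteq\mathbb{R}^A$ of values that cause this has positive measure.

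Apply Lemma~\ref{lem:core} with $a=m$, $\delta=1/2$ and the smaller $\theta$ in \eqref{eq:theta}. If \eqref{eq:freelower} fails, then $(\theta's)^{2^m}<\theta'$, so the core of $A$ is empty with probability at least $1/2$. Repeated periods have probability $o(1)$, as does any one set of periods. Therefore two different sets $\cT,\cT'\in\mathbb{Q}(m)$, suitably ordered, leave an empty core. By Lemma~\ref{lem:mask}, restriction to $A$ maps both $\cV_\cT$ and $\cV_{\cT'}$ onto $\mathbb{R}^A$. Under a surjective linear map, the preimage of a set of positive measure has positive measure. So the scheme must output both $\cT$ and $\cT'$ at almost every point of $\Omega$, a contradiction.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Condition on the earlier rounds, and suppose that the periods found in them are distinct elements of $\cT$. Fix an extension $Q$ of this list by at most $j-1$ further elements of $\cT$, with $|Q|<m$. Define
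\[
\cI=\{i:p_i\notin Q\},\qquad H=\max_{i\in\cI}E_i,\qquad\rho=\kappa H+\sigma^2,
\]
and
\[
y^Q=\prod_{p\in Q}(I-\sP_p)\,y,\qquad e_{q,\Lambda}=\|\Pi_{q,\Lambda}y^Q\|^2.
\]
Only the components with $i\in\cI$ contribute to $y^Q$. Let $H_q=\max\{E_i:i\in\cI,\ q\mid p_i\}$, with $H_q=0$ if there is no such $i$.

\begin{lemma}\label{lem:structure}
If $q=p_i$ with $i\in\cI$, then $e_{q,\Lambda}\ge E_i$ for every $\Lambda$. For every $q\le P$, there is a $\Lambda$ with $e_{q,\Lambda}\le m^2\kappa H_q$.
\end{lemma}
\begin{proof}
By \eqref{eq:proj}, $\Pi_q\Pi_{q,\Lambda}=\Pi_q$. Since $p_i$ divides no other hidden period, $\Pi_{p_i}y^Q=\Pi_{p_i}y_i$. This gives the first claim.

For each $i\in\cI$ with $q\nmid p_i$, choose a prime $\ell_i\mid q$ such that $\gcd(q,p_i)$ divides $q/\ell_i$, and let $\Lambda$ consist of these primes. By \eqref{eq:proj}, $\sP_q(I-\sP_{q/\ell_i})\sP_{p_i}=0$, so $\Pi_{q,\Lambda}$ annihilates these components. Every other component with $i\in\cI$ has norm at most $\sqrt{\kappa H_q}$. The triangle inequality finishes the proof.
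\end{proof}

\begin{lemma}\label{lem:estimate}
There is $C_0=C_0(m)$ such that, for all $q$ and $\Lambda$, each batch satisfies
\begin{equation}\label{eq:estimate}
|Z_{q,\Lambda}-e_{q,\Lambda}|\le\tfrac12e_{q,\Lambda}+C_0\rho/R
\end{equation}
with probability at least $9/10$.
\end{lemma}
\begin{proof}
Write $\Pi=\Pi_{q,\Lambda}$, $e=e_{q,\Lambda}$ and $Z=Z_{q,\Lambda}$. The filter in \eqref{eq:g} removes exactly the components whose periods are in $Q$. Hence
\begin{equation}\label{eq:gmoment}
\E[g_b^2\mid\text{offsets}]\le C\rho.
\end{equation}
By \eqref{eq:fold},
\begin{equation}\label{eq:pairing}
\langle f,\varphi\rangle=\frac1{|B|}\sum_{b\in B}g_b\,\varphi(n_b),\qquad\varphi\in\cV_q.
\end{equation}
We also use the following fact, obtained by separating the last incomplete period.
\begin{itemize}
\item[$(*)$] The average of a $d$-periodic sequence $x$ over $T$ consecutive integers differs from its mean by at most $2d/T$ times the mean of $|x|$.
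\end{itemize}

\emph{Bias.} The noise does not contribute to the expectation of \eqref{eq:pairing}. Condition on all offsets except $X_0$, which fixes $B$ and the filter $\Delta=\prod_l\Delta_{h_l}$. For $i\in\cI$, the sequence $\varphi\,\Delta y_i$ has a period at most $P^2$. By $(*)$, the conditional expectation of $\langle f,\varphi\rangle$ is within $C\sqrt\rho\,\|\varphi\|P^2/T$ of $\sum_{i\in\cI}\langle\Delta y_i,\varphi\rangle$.

Next, let $x\in\cV_{p_i}$. As a function of $X_l$, the value $x(n+q_l\lceil X_l/q_l\rceil)$ has period $q_lp_i$ and mean $\sP_{q_l}x(n)$. So $(*)$ gives
\[
\|\E\Delta_{h_l}x-(I-\sP_{q_l})x\|_\infty\le2(P^2/T)\|x\|_\infty.
\]
The operators $\E\Delta_{h_l}$ and $I-\sP_{q_l}$ preserve $\cV_{p_i}$ and have norm at most $2$ for $\|\cdot\|_\infty$. The $h_l$ are independent, so we may replace the factors of $\E\Delta$ one at a time. This yields
\[
|\E\langle f,\varphi\rangle-\langle y^Q,\varphi\rangle|\le C\sqrt\rho\,\|\varphi\|P^2/T.
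\]
Let $\mu_\tau=\Pi\,\E\bar f_\tau$. Taking $\varphi$ in the range of $\Pi$ and using $T\ge P^2\sqrt R$, we get
\begin{equation}\label{eq:bias}
\|\mu_\tau-\Pi y^Q\|\le C\sqrt{\rho/R}.
\end{equation}

\emph{Second moments.} Apply Cauchy--Schwarz to \eqref{eq:pairing}, then \eqref{eq:gmoment}, and then $(*)$ to $\varphi^2$. For every fixed $\varphi\in\cV_q$, this gives
\begin{equation}\label{eq:linear}
\E\langle f,\varphi\rangle^2\le C\rho\|\varphi\|^2.
\end{equation}
Now let $f$ and $f'$ come from probes of types $0$ and $1$. For $d\mid q$,
\begin{equation}\label{eq:collisions}
\langle\sP_df,f'\rangle=\frac dM\sum_{b\in B,\ b'\in B'}g_b\,g'_{b'}\,\mathbf{1}[n_b\equiv n'_{b'}\bmod d].
\end{equation}
The set $B$ is a progression of $M_1$ terms with difference $M_0$, and $B'$ is a progression of $M_0$ terms with difference $M_1$. Since $\gcd(M_0,M_1)=1$, the differences $b-b'$ are distinct. They lie in $(-M,M)$, so at most $2M/d+1\le3M/d$ pairs contribute to \eqref{eq:collisions}. Given the offsets, the two probes have independent noise, and each product $g_bg'_{b'}$ has root mean square at most $C\rho$. Minkowski's inequality, applied to \eqref{eq:collisions} and to the at most $2^m$ terms of $\Pi$, gives
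\begin{equation}\label{eq:bilinear}
\E\langle\Pi f,f'\rangle^2\le C\rho^2.
\end{equation}

\emph{Variance.} Let $x_1,\dots,x_R$ and $x'_1,\dots,x'_R$ be the centered sequences $\Pi f-\E\Pi f$ for the probes of types $0$ and $1$. Then
\[
Z=\langle\mu_0,\mu_1\rangle+\frac1R\sum_l\langle x_l,\mu_1\rangle+\frac1R\sum_l\langle\mu_0,x'_l\rangle+\frac1{R^2}\sum_{l,l'}\langle x_l,x'_{l'}\rangle.
\]
By independence, the random summands have mean zero and are pairwise uncorrelated. Centering one independent factor at a time does not increase a second moment. Thus \eqref{eq:bias}, \eqref{eq:linear} and \eqref{eq:bilinear} imply
\[
\operatorname{Var}Z\le C\Big(\frac{e\rho}R+\frac{\rho^2}{R^2}\Big),\qquad
|\E Z-e|\le C\Big(\sqrt{\frac{e\rho}R}+\frac\rho R\Big).
\]
Chebyshev's inequality and the arithmetic--geometric mean inequality give \eqref{eq:estimate}.
\end{proof}

We now prove the theorem. The batches are independent, so by Hoeffding's inequality the median $\hat e_{q,\Lambda}$ violates the bound \eqref{eq:estimate} with probability exponentially small in their number. There are at most $P^2$ pairs $(q,\Lambda)$, and at most $C$ lists $Q$ drawn from $\cT$. For $C_2$ large, with probability at least $1-\delta/m$ the medians of the round satisfy \eqref{eq:estimate} for all of these at once. In particular, the bound holds for a list drawn from $\cT$ that was itself selected using the samples of this round.

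Since $H\ge1$, we have $\rho\le(\kappa+\sigma^2)H$. For $C_1$ large, it follows that $C_0\rho/R\le\eta:=H/(100\omega^2\beta)$. Lemma~\ref{lem:structure} then gives
\begin{equation}\label{eq:scores}
\hat e_{p_i}\ge E_i/2-\eta\quad(i\in\cI),\qquad\hat e_q\le\omega H_q+\eta\quad(q\le P).
\end{equation}
Hence $H/4\le\max_q\hat e_q\le2\omega H$, and
\[
\eta<\gamma\le H/(12\omega\beta).
\]

Suppose that $q$ is accepted. By \eqref{eq:accept} and \eqref{eq:scores}, $H_q\ge4\gamma$. So $q\mid p_i$ for some $i\in\cI$ with $E_i\ge4\gamma$. Then $\hat e_{p_i}\ge2\gamma-\eta>\gamma$, and \eqref{eq:accept} forces $q=p_i$. Thus only new hidden periods are accepted.

Conversely, let $i\in\cI$ with $E_i\ge H/\beta$. Then $E_i\ge12\omega\gamma$, so $\hat e_{p_i}\ge5\omega\gamma$. A proper multiple $q'$ of $p_i$ divides no hidden period, so $\hat e_{q'}\le\eta<\gamma$. Hence $p_i$ is accepted.

If $(j,\beta)=(\lceil m/r\rceil,1)$, every step finds a new hidden period, and $rj\ge m$ steps are available. If $(j,\beta)=(1,\Gamma^{1/r})$, every component left after round $t$ has $E_i<\Gamma/\beta^t$, so none is left after round $r$. The total failure probability is at most $r\delta/m\le\delta$.

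The scheme uses at most $CR\log(P/\delta)$ probes. Each reads at most $CP^{1-2^{-j}}$ samples and occupies $4mT$ instants, so the budget and span follow from \eqref{eq:jbeta}. In each step, a batch yields $O(R\sqrt P)$ values $g_b$. For each $d\le P$, sorting them into residue classes computes the batch average of \eqref{eq:collisions}, which does not depend on $q$, in $O(R\sqrt P)$ operations. All the $Z_{q,\Lambda}$ follow in $O(P\log P)$ further operations, since the sets $\Lambda$ correspond to distinct divisors of $q$. The total is $O(RP^{3/2}\log(P/\delta)+s)=O(Ps)$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We first compare two Gaussian vectors whose coordinates are read adaptively. The \emph{transcript} of a scheme is the list of instants and values that it reads, and $\mathrm{TV}$ denotes total variation distance.

\begin{lemma}\label{lem:gauss}
For all $t\ge1$ and $0<\delta<1$ there is $c_0=c_0(t,\delta)>0$ with the following property. Let $L\ge3$, and let $\bS\succ0$ and $\bS+\bD\succeq0$ be $L\times L$ covariance matrices. A deterministic $t$-round scheme reads a set $A$ of coordinates of a centered Gaussian vector $\mathbf{y}$. Let $\cL$ and $\cL'$ be the laws of its transcript under $\bS$ and $\bS+\bD$. Suppose that, with $\cL$-probability at least $1-\alpha$, there is a diagonal matrix $\bW\succeq(\bS_A)^{-1}$ such that
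\begin{equation}\label{eq:Xi}
\Xi:=\sum_{n,n'\in A}W_nW_{n'}D_{nn'}^2\le\frac{c_0}{\log L}.
\end{equation}
Then $\mathrm{TV}(\cL,\cL')\le\alpha+\delta$.
\end{lemma}
\begin{proof}
All probabilities are under $\cL$. Put $\delta'=\delta/3$, and order $A$ by rounds. Gram--Schmidt orthogonalization of the observations gives a block triangular matrix $\bU=[\bU_1,\dots,\bU_t]$ with $\bU^T\bS_A\bU=\bI$, and hence $\bU\bU^T=(\bS_A)^{-1}$. The block $\bU_l$ is supported on the rows $A_1\cup\dots\cup A_l$ and is determined by the first $l-1$ rounds. Given those rounds, $\bxi_l=\bU_l^T\mathbf{y}_A$ is a standard Gaussian vector. Let $\bxi=\bU^T\mathbf{y}_A$ and $\bG=\bU^T\bD_A\bU$, with blocks $\bG_{ll'}$.

On the event \eqref{eq:Xi}, the matrix $\bW^{-1/2}\bU$ is a contraction. So $\|\bG\|_F^2\le\Xi\le1/4$ for small $c_0$, and $\bS_A+\bD_A$ is nonsingular. The event that the scheme chooses given sets $A_1,\dots,A_t$ depends only on the values on their union. Therefore the likelihood ratio $\mathrm{LR}$ of $\cL'$ to $\cL$ at such a transcript is the ratio of the two Gaussian densities on $A$. Using $\log\det(\bI+\bG)\le\tr\bG$, we obtain
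\begin{align}
2\log\mathrm{LR}&=-\log\det(\bI+\bG)+\bxi^T\big(\bG-\bG(\bI+\bG)^{-1}\bG\big)\bxi\notag\\
&\ge\bxi^T\bG\bxi-\tr\bG-2\|\bG\bxi\|_2^2.\label{eq:LR}
\end{align}
Since $\bG$ depends on $\bxi$, we bound the right side one round at a time.

For $n\in[0,L)$, let $\mathbf{d}_n=(D_{nn'})_{n'\in A}$. The vector $\bU_l^T\mathbf{d}_n$ is determined by the first $l-1$ rounds. Put $\lambda=2\log(2tL/\delta')$. By the Gaussian tail bound and a union bound, with probability at least $1-\delta'$,
\begin{equation}\label{eq:event1}
(\mathbf{d}_n^T\bU_l\bxi_l)^2\le\lambda\|\bU_l^T\mathbf{d}_n\|_2^2\qquad\text{for all }n\in[0,L),\ l\le t.
\end{equation}
On the events \eqref{eq:Xi} and \eqref{eq:event1}, the inequalities $\bU_l\bU_l^T\preceq\bU\bU^T\preceq\bW$ give, for every $l$,
\begin{equation}\label{eq:column}
\sum_{l'}\|\bG_{l'l}\bxi_l\|_2^2=\|\bU^T\bD_A\bU_l\bxi_l\|_2^2
\le\sum_{n\in A}W_n(\mathbf{d}_n^T\bU_l\bxi_l)^2\le\lambda\Xi.
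\end{equation}
In particular, $\|\bG\bxi\|_2^2\le t^2\lambda\Xi$.

Next, write $\bxi^T\bG\bxi-\tr\bG=\sum_lY_l$, where
\[
Y_l=\bxi_l^T\bG_{ll}\bxi_l-\tr\bG_{ll}+2\bxi_l^T\sum_{l'<l}\bG_{ll'}\bxi_{l'}.
\]
The blocks $\bG_{ll'}$ with $l'\le l$ are determined by the first $l-1$ rounds. Given those rounds, $Y_l$ has mean zero and variance
\[
V_l=2\|\bG_{ll}\|_F^2+4\Big\|\sum_{l'<l}\bG_{ll'}\bxi_{l'}\Big\|_2^2.
\]
By the conditional Chebyshev inequality, with probability at least $1-\delta'$,
\begin{equation}\label{eq:event2}
Y_l^2\le tV_l/\delta'\qquad\text{for all }l\le t.
\end{equation}

The events \eqref{eq:Xi}, \eqref{eq:event1} and \eqref{eq:event2} hold together with probability at least $1-\alpha-2\delta'$. On their intersection, \eqref{eq:column} gives $V_l\le6t^2\lambda\Xi$, and \eqref{eq:LR} gives
\[
2\log\mathrm{LR}\ge-t\sqrt{6t^3\lambda\Xi/\delta'}-2t^2\lambda\Xi.
\]
The ratio $\lambda/\log L$ is bounded in terms of $t$ and $\delta$. For small $c_0$, the right side is therefore at least $-2\delta'$, and $\mathrm{LR}\ge1-\delta'$. Hence $\mathrm{TV}(\cL,\cL')\le\alpha+3\delta'$.
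\end{proof}

We now prove the theorem. If $\Gamma=\infty$, replace it by $P^r$, which shrinks the class and leaves $\Psi$ unchanged. Suppose that $s\le c\Psi/\log L$, where the constant $c$ will be chosen below and is the same throughout this proof.

\emph{A random mixture.} Put $a=\lceil m/r\rceil-1$, so that $ra<m$. Split $\{1,\dots,m\}$ into groups $\cG_1,\dots,\cG_r$ of size $a$ and a last group $\cG_{r+1}$ containing $m$. Let
\[
\beta=(\Gamma/4)^{1/r},\qquad v_t=2\beta^{\,r+1-t}\in[2,\Gamma/2],\qquad t=1,\dots,r+1.
\]
Draw $p_1,\dots,p_m$ as independent uniform primes in $(P/2,P]$. For $i\in\cG_t$, let the $p_i$ values in one period of $y_i$ be independent $\mathcal{N}(0,v_t)$ variables, independently over $i$.

Since $p_i$ is prime, $\Pi_{p_i}$ only removes the mean of $y_i$. Thus $p_iE_i/v_t$ is chi-square with $p_i-1$ degrees of freedom. With probability $1-o(1)$, the periods are distinct, $v_t/2\le E_i\le2v_t$, and $\|y_i\|_\infty^2\le4v_t\log P$ for all $t$ and $i\in\cG_t$. In that case $y\in\cM(\Gamma,\kappa)$. By fixing the internal randomness of the scheme, we obtain a deterministic scheme whose output contains $p_m$ with probability at least $1/2-o(1)$.

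\emph{Hybrid models.} For $0\le t\le r+1$, model $t$ draws all the periods as above, but replaces every component in the groups $\cG_{t+1},\dots,\cG_{r+1}$ by white Gaussian noise of the same variance. Model $r+1$ is the true mixture. For $0\le t\le r$, let $\mathsf{d}_t$ be the total variation distance between models $t$ and $t+1$ for the joint law of all the periods and the transcript of the first $t$ rounds. Then $\mathsf{d}_0=0$. With $\delta=1/(12m)$, we claim that
\begin{equation}\label{eq:hybrid}
\mathsf{d}_t\le\mathsf{d}_{t-1}+3\delta,\qquad 1\le t\le r.
\end{equation}
If $\cG_{t+1}$ is empty, then $\mathsf{d}_t=0$, so assume that it is not. Let $A=A_1\cup\dots\cup A_t$, and let $B$ be the core of $A$ for the $a$ periods of $\cG_t$.

\emph{The core is small.} In model $t-1$, the set $A$ is independent of the periods of $\cG_t$. Apply Lemma~\ref{lem:core} with $\theta=4(\log L)/P$ and $\theta'=m\theta/\delta$. Our assumption on $s$ gives $\theta's\le(4mc/\delta)P^{-2^{-(a+1)}}$. If $4mc/\delta\le1$, then
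\begin{equation}\label{eq:smallcore}
|B|\le\frac1{\theta'}\cdot\frac{4mc}\delta P^{-1/2}=\frac{c\sqrt P}{\log L}
\end{equation}
with probability at least $1-\delta$. The set $A$ is determined by the first $t-1$ rounds. Hence, in model $t$, \eqref{eq:smallcore} holds with probability at least $1-\delta-\mathsf{d}_{t-1}$.

\emph{The next group is masked.} Given the periods, the signal on $[0,L)$ is Gaussian. Its covariance is some $\bS\succ0$ in model $t$ and is $\bS+\bD$ in model $t+1$, where
\[
D_{nn}=0,\qquad D_{nn'}=v_{t+1}\,|\{i\in\cG_{t+1}:p_i\mid n-n'\}|\quad(n\ne n').
\]
In model $t$, the group $\cG_t$ is periodic and the nonempty group $\cG_{t+1}$ is white. Therefore $\bS_A\succeq v_t\bPhi\bPhi^T+v_{t+1}\bI$, where $\bPhi$ is formed from the periods of $\cG_t$. Lemma~\ref{lem:mask} gives a diagonal $\bW\succeq(\bS_A)^{-1}$ that depends only on $A$ and these periods. Since $\Psi\le4\beta\sqrt P$, on the event \eqref{eq:smallcore} it satisfies
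\[
v_{t+1}\tr\bW\le\frac{4^as}\beta+|B|\le\frac{4^{m+2}c\sqrt P}{\log L}.
\]
In model $t$, the periods of $\cG_{t+1}$ are independent of $A$, $B$ and $\bW$, and $\E D_{nn'}^2\le m^2\theta v_{t+1}^2$. So, on the event \eqref{eq:smallcore}, the quantity $\Xi$ in \eqref{eq:Xi} obeys
\[
\E[\Xi\mid A,B,\bW]\le m^2\theta\,(v_{t+1}\tr\bW)^2\le\frac{4m^2\,16^{m+2}c^2}{\log L}.
\]
Choose $c=c(m)$ so that the last numerator is at most $\delta\,c_0(t,\delta)$ for all $t\le m$. By Markov's inequality, \eqref{eq:Xi} fails in model $t$ with probability at most $2\delta+\mathsf{d}_{t-1}$. The periods have the same law in both models. Applying Lemma~\ref{lem:gauss} for each value of the periods, and averaging, proves \eqref{eq:hybrid}.

\emph{Conclusion.} By \eqref{eq:hybrid}, $\mathsf{d}_r\le3r\delta\le1/4$. In model $r$, the transcript is independent of $p_m$, so the $m$-element output contains $p_m$ with probability $o(1)$. For the true mixture, this probability is therefore at most $1/4+o(1)$. This contradicts the lower bound $1/2-o(1)$, and so $s>c\Psi/\log L$.\qed

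\end{document}
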